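\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newcommand{\Pb}{\mathbb P}
\newcommand{\Qb}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\overline{\mathbb P}}
\newcommand{\bQ}{\overline{\mathbb Q}}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Fg}{\mathcal F_{\mathrm g}}
\newcommand{\Fp}{\mathcal F_{\mathrm p}}
\newcommand{\Fs}{\mathcal F_{\mathrm s}}
\newcommand{\ee}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\ER}{Erd\H{o}s--R\'enyi\ }
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Ber}{Ber}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\title{Optimal Detection and Reconstruction Errors for the Noisy Graph Projection of a Random Hypergraph}
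\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replace each hyperedge of a random $d$-uniform hypergraph by a clique, keep each resulting edge with probability $p$, and add every other pair with probability $q$. Gong, Li and Xu found the exponents at which this graph can be distinguished from an \ER graph of density $q$, and at which the hypergraph can be reconstructed. They left open the threshold for detection against an \ER graph of the \emph{same} density. We determine the total variation distance from the noisy projection to every \ER graph, up to an additive $o(1)$. It equals the distance between two explicit finite products of Gaussian and Poisson laws, and a polynomial-time test attains it. This gives the full phase diagram for the density-matched problem, together with the optimal error inside the critical windows. For constant $p$ we also find the limiting optimal reconstruction error, for all exponents outside finitely many lines.
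\end{abstract}

\section{Introduction}

Networks are usually recorded one pair at a time, even when the interactions behind them involve groups, such as the authors of a paper or the members of a team. A simple model of such data is the projection of a random hypergraph, in which each hyperedge is replaced by a clique. If the record is also noisy, two questions arise. Can one tell that the graph was generated by groups at all? If so, how many of the groups can be identified?

Without noise, the reconstruction thresholds were found by Bresler, Guo and Polyanskiy \cite{BGP24} and by Bresler, Guo, Polyanskiy and Yao \cite{BGPY25}. Morgan and Guo \cite{MG26} gave an achievability result for hyperedges of several sizes. The noisy model was analyzed by Gong, Li and Xu \cite{GLX25}, whose main theorem locates the exponents for detection, partial reconstruction and almost-exact reconstruction. The null hypothesis in that theorem is the background noise alone, and the test counts edges. Such a test detects an excess of edges, which need not come from groups. For this reason \cite{GLX25} also considers a null with matched density. When $p$ is of constant order, it shows that counting cliques succeeds in part of the parameter space. The remaining part (Region III of its Figure~1) is left open, and no lower bound is given for this null.

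The closest earlier results for a matched null concern cliques from which no edge is deleted. Brennan, Bresler and Nagaraj \cite{BBN20} found, up to logarithmic factors, when a random intersection graph is close to an \ER graph; they report an independent proof by Bubeck, R\'acz and Richey. Their method is to Poissonize, plant the cliques one at a time, and add up the total variation errors. For a dense \ER graph with random triangles added, \cite[Appendix~A]{BGP23} locates the transition at triangle probability $n^{-3/2}$, using the signed triangle count of \cite{BDER16}. These results identify the scale of a transition but not the optimal error within it. Exact testing errors have recently been obtained by other methods for planted matchings \cite{WM25} and dense random geometric graphs \cite{MW26}.

In this work we solve the detection problem for the noisy projection against every \ER null, for every fixed $d\ge3$. We obtain a single formula for the optimal error. It refines the detection threshold of \cite{GLX25} to its critical window, settles Region III, and covers vanishing $p$, where the decisive statistic need not count cliques. We also sharpen the reconstruction part of that theorem. For constant $p<1$ it asserts that, below the threshold, the normalized error stays away from both $0$ and $1$. We compute the limit of this error, and find that the clique estimator is in general not optimal.

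\section{Model definition and main results}

Fix $d\ge3$, put $D=\binom d2$, and let $\operatorname U$ be the set of $d$-element subsets of $[n]$. A graph $F$ has $v(F)$ vertices and $|F|$ edges. A set of pairs is identified with the graph it spans. We write $\mathbf G(n,u)$ for the \ER graph and $\Qb_u$ for its law.\footnote{All parameters except $d$ may depend on $n$, and limits are taken as $n\to\infty$. We write $x\lesssim y$ for $x=O(y)$, $x\asymp y$ for $x\lesssim y\lesssim x$, and $x\sim y$ for $x=(1+o(1))y$. The symbol $o_{\Qb}(1)$ denotes a random variable tending to zero in $\Qb$-probability, and $\Phi$ is the standard normal distribution function.}

\begin{defn}[\cite{GLX25}]\label{def-model}
Let $0<s<1$ and $0\le q\le p\le1$. The hypergraph $\Hc$ contains each $\Psi\in\operatorname U$ independently with probability $s$. Given $\Hc$, the pairs of vertices are placed in a graph $A$ independently, with probability $p$ for a pair lying in some hyperedge and probability $q$ for any other pair. The law of $A$ is denoted by $\Pb$.
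\end{defn}

Let $m=s\binom nd$ and $t=-\log(1-s)$, and set
\[
\kappa_v=t\tbinom{n-v}{d-v}\quad(2\le v\le d),\qquad \kappa=\kappa_2,\qquad \epsilon=(p-q)\ee^{-\kappa},\qquad r=p-\epsilon,\qquad \sigma^2=r(1-r).
\]
A given pair lies in no hyperedge with probability $\ee^{-\kappa}$, so $r$ is the exact edge density of $\Pb$. Our standing assumption is
\begin{equation}\label{eq-assume}
m\to\infty,\qquad m=o(n^2),\qquad n^2\sigma^2\to\infty .
\end{equation}
It gives $\kappa_v\asymp mn^{-v}$ and $\kappa\to0$. It holds in particular under the scaling of \cite{GLX25},
\begin{equation}\label{eq-scaling}
m=n^{1+\delta+o(1)},\quad p=n^{-1+\alpha+o(1)},\quad q=n^{-1+\beta+o(1)},\qquad 0\le\delta<1,\quad 0\le\beta<\alpha\le1 .
\end{equation}

Let $\Fc$ be the finite set of unlabeled graphs with at most $d$ vertices, at least two edges, and no isolated vertex. Let $n_F$ be the number of copies of $F$ in $K_n$, and define
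\begin{equation}\label{eq-ab}
a_F=n_F\,\kappa_{v(F)}\,\epsilon^{|F|},\qquad b_F=n_F\,\sigma^{2|F|},\qquad \Gamma=\sum_{F\in\Fc}\frac{a_F^2}{a_F+b_F}.
\end{equation}
When $q=o(p)$, one can think of $a_F$ as the expected number of copies of $F$ that survive inside hyperedges, and of $b_F$ as the expected number of copies in $\mathbf G(n,r)$.

For the reconstruction result, define the cost of a graph $F$ on the vertex set $[d]$ by
\begin{equation}\label{eq-omega}
\omega(F)=\min_{\mathcal V}\Big\{\sum_{V\in\mathcal V}(|V|-1-\delta)+(1-\beta)\,c(\mathcal V,F)\Big\}.
\end{equation}
Here $\mathcal V$ ranges over all families, possibly empty, of sets $V\subset[d]$ with $2\le|V|\le d-1$, and $c(\mathcal V,F)$ counts the edges of $F$ that lie in no member of $\mathcal V$. Our main result is the following.

\begin{thm}\label{thm-main}
\begin{enumerate}
\item[(1)] (Optimal detection error) Assume \eqref{eq-assume}. For any sequence $u\in[0,1]$, put $h=(u-r)\binom n2^{1/2}/\sigma$. Then
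\begin{equation}\label{eq-main}
\TV(\Pb,\Qb_u)=\TV\Big(\mathcal N(0,1)\otimes\bigotimes_{F\in\Fc}\Poi(a_F+b_F),\ \mathcal N(h,1)\otimes\bigotimes_{F\in\Fc}\Poi(b_F)\Big)+o(1).
\end{equation}
The distance tends to $0$ if and only if $h^2+\Gamma\to0$, and to $1$ if and only if $h^2+\Gamma\to\infty$. There is a randomized test, depending on the parameters and using $O(n^d)$ operations, whose two error probabilities sum to $1-\TV(\Pb,\Qb_u)+o(1)$.

\item[(2)] (Threshold for the matched null) Assume \eqref{eq-scaling}. Let $\bar\beta=\max\{\beta,\alpha+\delta-1\}$, let $v_j$ be the least $v$ with $\binom v2\ge j$, and put
\[
\Delta=\max_{2\le j\le D}\ \min\big\{1+\delta-j(1-\alpha),\ \ 2+2\delta-v_j+j(2\alpha-1-\bar\beta)\big\}.
\]
If $\Delta>0$, then $\TV(\Pb,\Qb_u)\to1$ for every $u$. If $\Delta<0$, then $\TV(\Pb,\Qb_r)\to0$. When $\alpha=1$, these two cases are $\beta<\beta_{\rm det}$ and $\beta>\beta_{\rm det}$, where
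\[
\beta_{\rm det}=\max\Big\{\frac{2+2\delta}{3},\ 1-\frac{2(d-2-2\delta)}{d(d-1)}\Big\}.
\]

\item[(3)] (Optimal reconstruction error) Assume \eqref{eq-scaling} and $p\to p_0\in(0,1)$, and let $\mathbf F$ be a sample of $\mathbf G(d,p_0)$. For all $(\delta,\beta)$ outside a finite union of lines,
\[
\min_{\widehat\Hc}\frac{\E\,|\widehat\Hc(A)\triangle\Hc|}{m}\longrightarrow\Pr\big(\omega(\mathbf F)<d-1-\delta\big),
\]
and the limit is attained in time $O(n^d)$.
\end{enumerate}
\end{thm}

We first compare this with \cite{GLX25}. Assume \eqref{eq-scaling} and take $u=q$. Then $h^2=n^{2(\alpha+\delta)-1-\bar\beta+o(1)}$, and this exponent has the same sign as $2(\alpha+\delta)-1-\beta$. Bounded $h$ forces $\Gamma\to0$, by \eqref{eq-Lambda} below. So the detection threshold of \cite{GLX25} is refined to
\[
\TV(\Pb,\Qb_q)=2\Phi(|h|/2)-1+o(1).
\]
For the matched null and $p=\Theta(1)$, detection was known to be possible when $\delta,\beta<\frac{d-1}{d+1}$. Item~(2) shows that it is possible for every $\beta<1$ when $\delta\ge\frac12$, and that it becomes impossible at $\beta_{\rm det}<1$ when $\delta<\frac12$.\footnote{The matched density in \cite{GLX25} is the linearization $\widetilde q=q+(p-q)s\binom{n-2}{d-2}=r+O(\kappa^2)$. If $\alpha=1$ and $\beta>\beta_{\rm det}$, then $u=\widetilde q$ gives $h^2\le n^{4\delta-1-\beta+o(1)}\to0$. Hence the threshold for $\widetilde q$ is also $\beta_{\rm det}$.}

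The following examples show the range of behavior. The first three use $u=r$.
\begin{itemize}
\item Let $d=3$, $p=1$ and $s=cn^{-3/2}$, with $q\in(0,1)$ fixed. This is the critical scale in \cite{BGP23}. With $y=(1-q)/q$, the distance tends to $2\Phi\big(\frac c2\sqrt{y^2/2+y^3/6}\big)-1$.
\item Let $d=3$, $\delta<\frac12$, $q=c/n$ and $mp^3\to a\in(0,\infty)$. The distance tends to that between $\Poi(a+c^3/6)$ and $\Poi(c^3/6)$.
\item Let $d=6$ and $(\delta,\alpha,\beta)=(0,0.93,0.57)$. Detection is possible, and the only term of $\Gamma$ that does not tend to zero comes from $K_6$ minus an edge.
\item Let $d=4$, $\delta=\beta=\frac15$ and $p=\frac12$. Then $\omega(F)>3-\delta$ for the ten graphs of minimum degree at least two, and $\omega(F)<3-\delta$ for the others. The optimal reconstruction error is $54/64$, whereas listing the $4$-cliques gives $63/64$.
\end{itemize}

\subsection{The detection threshold}

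This subsection states the three propositions behind Items~(1) and (2). The first is an entropy bound for a process that plants blocks one at a time.

\begin{defn}\label{def-process}
Let $\mathcal X$ be a finite set, let $w\in[0,1]$, and let $q_e\in(0,1)$ for $e\in\mathcal X$. Give each $B\subset\mathcal X$ with $|B|\ge2$ an independent Poisson clock of rate $\lambda_B\ge0$. The \emph{resampling process} starts from independent variables $X_e$ with laws $\Ber(q_e)$. When the clock of $B$ rings, the variables in $B$ are redrawn independently from $\Ber(w)$. Let $P_\tau$ be its law at time $\tau$, and let $Q_\tau$ be the product of the marginals of $P_\tau$.
\end{defn}

Write $\lambda(S)=\sum_{B\supset S}\lambda_B$. The mean of $X_e$ at time $\tau$ is $r_e(\tau)=w-(w-q_e)\ee^{-\tau\lambda(\{e\})}$. A \emph{cover} of $S$ is a family of distinct subsets of $S$, each of size at least two, whose union is $S$. Put
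\begin{equation}\label{eq-mu}
\mu_\tau(S)=(-1)^{|S|}\sum_{\mathcal C\text{ cover of }S}\ \prod_{T\in\mathcal C}\Big(\exp\big((-1)^{|T|}\tau\lambda(T)\big)-1\Big).
\end{equation}

\begin{proposition}\label{prop-entropy}
For every $S\subset\mathcal X$,
\begin{equation}\label{eq-moment}
\E_{P_\tau}\prod_{e\in S}\big(X_e-r_e(\tau)\big)=\mu_\tau(S)\prod_{e\in S}\big(w-r_e(\tau)\big).
\end{equation}
Moreover,
\begin{equation}\label{eq-entropy}
\KL(P_1\|Q_1)\le\int_0^1\sum_{|S|\ge2}\lambda(S)\,\mu_\tau(S)\prod_{e\in S}\frac{(w-r_e(\tau))^2}{r_e(\tau)(1-r_e(\tau))}\,\mathrm d\tau .
\end{equation}
\end{proposition}

The proof is in Section~\ref{sec-entropy}. The sequential planting follows \cite{BBN20}. Differentiating the entropy relative to a moving product measure is Yau's method \cite{Yau91}; see also \cite{JM18}. What makes the combination useful here is that the resulting bound involves only the explicit moments \eqref{eq-moment}, and that it will turn out to have the sharp constant.

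From now on $\Qb$ denotes $\Qb_r$. The main work is in the case $\Gamma=O(1)$.

\begin{defn}\label{def-critical}
Put $\Lambda_F=a_F^2/b_F$. A parameter sequence satisfying \eqref{eq-assume} is \emph{regular} if $\Gamma=O(1)$ and each of $p$, $r/p$, $a_F$, $b_F$, $\Lambda_F$ has a limit in $[0,\infty]$. For such a sequence, define $k$ as follows. If $\lim r/p>0$, let $k=D$. If $r/p\to0$, let $k$ be the largest $j\in\{2,\dots,D\}$ with $mp^j\to\infty$, or $k=1$ if there is none.

A graph $F\in\Fc$ is \emph{light} if $|F|\le k$ and \emph{marginal} if $|F|=k+1$. Set
\[
\Fg=\{F\text{ light}:\lim\Lambda_F>0\},\quad \Fp=\{F\text{ marginal}:\lim b_F>0\},\quad \Fs=\{F\text{ marginal}:b_F\to0\}.
\]
\end{defn}

These families produce the Gaussian, Poisson and singular parts of the limit. Let $N_F=N_F(A)$ count the copies of $F$ in $A$, not necessarily induced, and define the signed counts
\[
\chi_e=\frac{A_e-r}{\sigma},\qquad \chi_S=\prod_{e\in S}\chi_e,\qquad Z_F=n_F^{-1/2}\sum_{S\cong F}\chi_S .
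\]
Let $\mathcal E$ be the event that $N_F=0$ for all $F\in\Fs$.

\begin{proposition}\label{prop-null}
Consider a regular sequence. Under $\Qb$, the variables $Z_F$ with $F\in\Fg\cup\{K_2\}$ and the variables $N_F$ with $F\in\Fp$ and $\lim b_F<\infty$ converge jointly in distribution. The limits are independent, with laws $\mathcal N(0,1)$ and $\Poi(\lim b_F)$ respectively. For the other $F\in\Fp$ we have $N_F/b_F=1+o_{\Qb}(1)$. Finally, $\Qb(\mathcal E)\to1$.
\end{proposition}

Limit theorems of this kind are classical; see Janson \cite{Jan94}. We prove the joint version we need in Section~\ref{sec-null}. Now put $W=\sum_{F\in\Fg}\sqrt{\Lambda_F}\,Z_F$ and $\Lambda=\sum_{F\in\Fg}\Lambda_F$, and define
\begin{equation}\label{eq-Lstar}
L^*=\ee^{W-\Lambda/2}\prod_{F\in\Fp}\ee^{-a_F}\Big(1+\frac{a_F}{b_F}\Big)^{N_F}\prod_{F\in\Fs}\ee^{-a_F}.
\end{equation}

\begin{proposition}\label{prop-LR}
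For a regular sequence, the likelihood ratio $L=\mathrm d\Pb/\mathrm d\Qb$ satisfies $L=L^*+o_{\Qb}(1)$. Moreover, $L\one_{\mathcal E}$ is uniformly integrable under $\Qb$.
\end{proposition}

The proof is in Section~\ref{sec-LR} and has three steps. We first reveal a random host graph that contains $A$. This lets us absorb into the noise all hyperedges that meet the host in a single edge. Next, for the hyperedges with at most $k$ host edges, the entropy bound matches the variational lower bound given by $W$, and this identifies their likelihood ratio. The remaining hyperedges are $O(1)$ in number and are planted directly. Items~(1) and (2) are deduced in Section~\ref{sec-main}.

\subsection{The reconstruction error}

Let $A[\Psi]$ be the graph induced on $\Psi\in\operatorname U$, viewed as a graph on $[d]$. Consider the estimator
\[
\widehat\Hc_\omega=\big\{\Psi\in\operatorname U:\omega(A[\Psi])>d-1-\delta\big\}.
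\]

\begin{proposition}\label{prop-rec}
Assume \eqref{eq-scaling} and $p\to p_0\in(0,1)$. Then:
\begin{enumerate}
\item[(1)] $\E|\widehat\Hc_\omega\triangle\Hc|\le\big(\Pr(\omega(\mathbf F)\le d-1-\delta)+o(1)\big)m$.
\item[(2)] Every estimator satisfies $\E|\widehat\Hc\triangle\Hc|\ge\big(\Pr(\omega(\mathbf F)<d-1-\delta)-o(1)\big)m$.
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{sec-rec}. Each expression inside the minimum in \eqref{eq-omega} is an affine function of $(\delta,\beta)$. None is identically $d-1-\delta$, since that would require $\mathcal V=\{[d]\}$. Hence the two bounds agree outside finitely many lines, and Item~(3) of Theorem~\ref{thm-main} follows.

\section{Proof of Proposition~\ref{prop-entropy}}\label{sec-entropy}

Write $r_e=r_e(\tau)$. Let $I_e$ indicate that no set containing $e$ has rung by time $\tau$. Given the clocks, the coordinates are independent, and $X_e-r_e$ has mean $(w-r_e)(1-I_e/\E I_e)$. The identity $j-\one_{\{j\ge1\}}=\sum_{i\ge2}(-1)^i\binom ji$ gives, for any $S'\subset\mathcal X$,
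\[
\E\prod_{e\in S'}\frac{I_e}{\E I_e}
=\exp\Big(\tau\sum_B\lambda_B\big(|B\cap S'|-\one_{\{B\cap S'\ne\emptyset\}}\big)\Big)
=\prod_{T\subset S',\,|T|\ge2}(1+g_T),
\]
where $g_T=\exp((-1)^{|T|}\tau\lambda(T))-1$. Expand the last product, multiply by $(-1)^{|S'|}$, and sum over $S'\subset S$. A family of sets $T$ then has coefficient $(-1)^{|S|}$ if its union is $S$, and coefficient $0$ otherwise. This proves \eqref{eq-moment}.

Both $P_\tau$ and $Q_\tau$ have full support. Let $f=P_\tau/Q_\tau$, and let $M_B$ be the Markov kernel that redraws $B$, so that $\partial_\tau P_\tau=\sum_B\lambda_B(P_\tau M_B-P_\tau)$. The function $\partial_\tau\log Q_\tau$ is a linear combination of the variables $X_e-r_e$, so its mean under $P_\tau$ is zero. Using $\log z\le z-1$, we obtain
\begin{align*}
\frac{\mathrm d}{\mathrm d\tau}\KL(P_\tau\|Q_\tau)
&=\sum_B\lambda_B\sum_{x,y}P_\tau(x)M_B(x,y)\log\frac{f(y)}{f(x)}\\
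&\le\sum_B\lambda_B\Big(\sum_{x,y}Q_\tau(x)M_B(x,y)f(y)-1\Big)
=\sum_B\lambda_B\,\E_{P_\tau}\Big[\frac{Q_\tau M_B}{Q_\tau}-1\Big].
\end{align*}
The measure $Q_\tau M_B$ is again a product measure, and
\[
\frac{Q_\tau M_B}{Q_\tau}(X)=\prod_{e\in B}\Big(1+\frac{(w-r_e)(X_e-r_e)}{r_e(1-r_e)}\Big).
\]
Expand this product and apply \eqref{eq-moment}. The linear terms have mean zero, and the others give the integrand in \eqref{eq-entropy}. Since $P_0=Q_0$, integration completes the proof. \qed

\section{Proof of Proposition~\ref{prop-null}}\label{sec-null}

In this section and the next, the parameter sequence is regular. Put $\theta=\epsilon^2/\sigma^2$. For a graph $J$, possibly with isolated vertices, put $\psi(J)=n^{v(J)}\sigma^{2|J|}$. For $F\in\Fc$, \eqref{eq-ab} gives
\begin{equation}\label{eq-Lambda}
a_F\asymp m\epsilon^{|F|},\qquad b_F\asymp\psi(F),\qquad \Lambda_F=n_F\kappa_{v(F)}^2\theta^{|F|}\asymp m^2n^{-v(F)}\theta^{|F|}.
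\end{equation}

\begin{lemma}\label{lem-basic}
\begin{enumerate}
\item[(i)] If $\lim r/p>0$, then $\epsilon=O(\sigma^2)$. If $k<D$, then $p\to0$, $\epsilon\sim p$, $\sigma^2\sim r$ and $mp^{k+1}=O(1)$.
\item[(ii)] Every light $F$ has $\Lambda_F=O(1)$. Every $F\in\Fg$ is connected and has $a_F\to\infty$.
\item[(iii)] Let $J$ be a subgraph of a member of $\Fg\cup\Fp\cup\{K_2\}$, with $v(J)\ge1$ and $|J|\le k$. Then $\psi(J)\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\lim r/p>0$, then $\epsilon\le\min\{p,1-r\}=O(\sigma^2)$. If $r/p\to0$, then $\epsilon\sim p$, $\sigma^2\sim r$ and $a_F\asymp mp^{|F|}$. Since each $a_F$ has a limit, $k<D$ implies $mp^{k+1}=O(1)$, and then $p\to0$ because $m\to\infty$. This proves (i).

If $\lim r/p>0$, then $a_F/b_F=\kappa_{v(F)}(\epsilon/\sigma^2)^{|F|}\to0$. Thus $\Lambda_F\lesssim\Gamma$, and $a_F\to\infty$ whenever $\lim\Lambda_F>0$. If $r/p\to0$, every light $F$ has $a_F\to\infty$, and $a_F^2\lesssim a_F+b_F$ gives $\Lambda_F=O(1)$. Now let $F$ be light and disconnected. Identifying two vertices in different components gives a light graph $F'$ with $\Lambda_F\asymp\Lambda_{F'}/n$, so $F\notin\Fg$. This proves (ii).

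For (iii), each isolated vertex contributes a factor $n$, so assume there are none. A single edge is handled by \eqref{eq-assume}. Otherwise $J$ is light and $a_J\to\infty$. This is immediate when $r/p\to0$. In the other case $J\subset F$ for some $F\in\Fg$, and $a_J\gtrsim a_F$. Hence $\psi(J)\asymp b_J\gtrsim a_J^2\to\infty$ by (ii).
\end{proof}

The next lemma shows that a bounded number of edges cannot move the signed counts.

\begin{lemma}\label{lem-stable}
Let $F\in\Fg\cup\{K_2\}$. Uniformly over sets $B$ of boundedly many pairs, both $Z_F(A\cup B)-Z_F(A)$ and $Z_F(A\setminus B)-Z_F(A)$ tend to zero in $L^2(\Qb)$.
\end{lemma}

\begin{proof}
Write $Z_F=\sum_{J\subset B}\chi_JY_J$, where $Y_J=n_F^{-1/2}\sum_{S\cong F,\,S\cap B=J}\chi_{S\setminus J}$ does not depend on the coordinates in $B$. We have $|\chi_J|\le\sigma^{-|J|}$, and orthonormality gives $\E_\Qb Y_J^2\lesssim n^{-v(J)}$. Also $Y_J=0$ unless $J$ embeds in $F$. So each term with $J\neq\emptyset$ has norm $O(\psi(J)^{-1/2})=o(1)$, however the coordinates in $B$ are set.
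\end{proof}

Let $\mathbf j=(j_F)_{F\in\Fp}$ be a fixed vector of nonnegative integers. A \emph{$\mathbf j$-tuple} consists of an ordered list of $j_F$ distinct copies of $F$ for each $F\in\Fp$. The number of $\mathbf j$-tuples in $A$ is the product of falling factorials $\prod_F(N_F)_{j_F}$. Call a tuple \emph{disjoint} if all its copies are vertex-disjoint, and put $b^{\mathbf j}=\prod_Fb_F^{j_F}$.

\begin{lemma}\label{lem-tuples}
Under $\Qb$, the expected number of disjoint $\mathbf j$-tuples in $A$ is $(1+o(1))b^{\mathbf j}$. The expected number of other $\mathbf j$-tuples is $o(b^{\mathbf j})$.
\end{lemma}

\begin{proof}
We may assume $k<D$, so that $r\sim\sigma^2$. The first claim follows. For the second, fix an overlap pattern and add the copies one at a time. Suppose that a copy of $F$ shares the graph $J$ of vertices and edges with the earlier copies. It multiplies the expected count by $O(b_F/\psi(J))$, and $\psi(J)\gtrsim1$ by Lemma~\ref{lem-basic}(iii) and the definition of $\Fp$.

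Consider the first copy for which $v(J)\ge1$. If $|J|\le k$, then $\psi(J)\to\infty$. Otherwise this copy lies in a vertex-disjoint union of other graphs with $k+1$ edges each, so it is disconnected. Then $\psi(J)\to\infty$ by Lemma~\ref{lem-basic}(iii) applied to its components.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-null}]
Let $F_1,\dots,F_l\in\Fg\cup\{K_2\}$, and expand $\E_\Qb\prod_iZ_{F_i}$ over copies $S_1,\dots,S_l$ with union $U$. A term vanishes unless every edge, and hence every vertex, of $U$ belongs to at least two of the $S_i$. Let $J_i$ be the subgraph of $S_i$ formed by the vertices and edges that belong to at least two of $S_1,\dots,S_{i-1}$. Since $|\E_\Qb\chi_e^c|\le\sigma^{2-c}$ for $c\ge2$, the terms with a given overlap pattern contribute
\[
O\Big(\psi(U)\prod_i\psi(S_i)^{-1/2}\Big)=O\Big(\prod_i\psi(J_i)^{-1/2}\Big).
\]
This is $o(1)$ unless every vertex and edge of $U$ belongs to exactly two of the $S_i$. Since the $S_i$ are connected, in that case they form identical pairs, and different pairs are vertex-disjoint. Each pairing of the indices that matches isomorphic graphs therefore contributes $1+o(1)$. These are the moments of independent standard normals, so the vector $Z=(Z_F)$ has the stated limit.

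Let $\varphi\ge1$ be bounded and Lipschitz. Conditioning on the presence of a tuple with union $B$ replaces $A$ by $A\cup B$. Lemmas~\ref{lem-stable} and \ref{lem-tuples} thus give
\[
\E_\Qb\Big[\varphi(Z)\prod_{F\in\Fp}(N_F)_{j_F}\Big]=\big(\E_\Qb\varphi(Z)+o(1)\big)\,b^{\mathbf j}.
\]
By the method of factorial moments, the counts with $\lim b_F<\infty$ converge to independent Poisson variables under $\Qb$ reweighted by any such $\varphi(Z)$. This proves the joint convergence. Taking $\varphi=1$ and applying Chebyshev's inequality handles the case $b_F\to\infty$. Finally, $\Qb(\mathcal E^c)\lesssim\sum_{F\in\Fs}b_F\to0$.
\end{proof}

\section{Proof of Proposition~\ref{prop-LR}}\label{sec-LR}

Let $\pi=1$ if $\lim r/p>0$, and $\pi=p$ otherwise. Write $\hat p,\hat q,\hat r,\hat\epsilon$ for $p,q,r,\epsilon$ divided by $\pi$. In both cases,
\begin{equation}\label{eq-hat}
\pi\hat r(1-\hat r)\le\sigma^2\qquad\text{and}\qquad \pi\hat r(1-\hat r)\sim\sigma^2 .
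\end{equation}
Sample a host graph $G$ from $\mathbf G(n,\pi)$, independently of $\Hc$. Form $A\subset G$ by keeping each edge of $G$ with probability $\hat p$ if it lies in a hyperedge, and with probability $\hat q$ otherwise. Let $\bP$ be the law of $(G,A)$. Let $\bQ$ be the law obtained by keeping every edge of $G$ independently with probability $\hat r$. The marginal laws of $A$ are $\Pb$ and $\Qb$.

If $\pi\to0$, call $G$ \emph{good} when its maximum degree is at most $2\pi n+\sqrt n$. Otherwise call every $G$ good. By the Chernoff bound, $G$ is good with probability $1-o(1)$, even conditionally on containing a given bounded set of edges.

Put $B_\Psi=G\cap\binom\Psi2$. For good $G$, call $\Psi\in\operatorname U$ \emph{light} if $2\le|B_\Psi|\le k$ and \emph{heavy} if $|B_\Psi|>k$. For other $G$, no $\Psi$ is light or heavy. For nonempty $S\subset G$ and $e\in G$, set
\[
\lambda^G(S)=t\,\#\{\Psi\text{ light}:S\subset B_\Psi\},\qquad \lambda^G_e=\lambda^G(\{e\}),\qquad \gamma_e=t\,\#\{\Psi\text{ heavy}:e\in B_\Psi\}.
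\]
If $|S|\ge2$, then $\lambda^G(S)=0$ unless $S$ is a copy of a light graph, in which case $\lambda^G(S)\le\kappa_{v(S)}$.

\begin{lemma}\label{lem-host}
Uniformly in $G$ and $e\in G$, we have $\hat\epsilon(\lambda^G_e+\gamma_e)=o(\hat r(1-\hat r))$.
\end{lemma}

\begin{proof}
We always have $\lambda^G_e+\gamma_e\le\kappa\to0$. If $\lim r/p>0$, the claim follows from $\epsilon=O(\sigma^2)$. Suppose that $r/p\to0$, so that $\hat\epsilon\le1$ and $\hat r\to0$.

If $\lim p>0$, the path $F$ with two edges is light. Then $n\kappa^2/r^2\asymp\Lambda_F=O(1)$, so $\kappa=o(\hat r)$. If $p\to0$, a good $G$ has maximum degree $o(n)$. Only $o(n^{d-2})$ sets $\Psi\supset e$ then contain another edge of $G$. Thus $\lambda^G_e+\gamma_e=o(\kappa)$, while $\hat r\ge1-\ee^{-\kappa}\sim\kappa$.
\end{proof}

We now define an auxiliary law $\Pb_0$ for $(G,A)$. Sample $G$ as above. Then run the resampling process on $\mathcal X=G$ up to time $1$, with
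\[
w=\hat p,\qquad \lambda_B=t\,\#\{\Psi\text{ light}:B_\Psi=B\},\qquad q_e=\hat p-\hat\epsilon\exp(\lambda^G_e).
\]
Its marginals are $r_e(\tau)=\hat p-\hat\epsilon\exp((1-\tau)\lambda^G_e)$, so $r_e(1)=\hat r$. Lemma~\ref{lem-host} gives $r_e(\tau)-\hat r=o(\hat r(1-\hat r))$. Hence $q_e\in(0,1)$ for large $n$, and by \eqref{eq-hat},
\begin{equation}\label{eq-theta}
\frac{(\hat p-r_e(\tau))^2}{r_e(\tau)(1-r_e(\tau))}=(1+o(1))\frac\theta\pi
\end{equation}
uniformly in $G$, $e$ and $\tau\in[0,1]$. Let $\mu^G_\tau$ denote the function \eqref{eq-mu} for this process.

\begin{lemma}\label{lem-cover}
Uniformly in $G$, $\tau\in[0,1]$, and sets $U\subset G$ of bounded size,
\[
n^{v(U)/2}\theta^{|U|/2}\,|\mu^G_\tau(U)|=O(1).
\]
If $U$ is a copy of a member of $\Fg$, then also
\[
n^{v(U)/2}\theta^{|U|/2}\,\big|\mu^G_\tau(U)-\tau\lambda^G(U)\big|=o(1).
\]
\end{lemma}

\begin{proof}
There are boundedly many covers of $U$. Only covers $\mathcal C$ by copies of light graphs contribute to \eqref{eq-mu}, and each contributes $O(\prod_{T\in\mathcal C}\kappa_{v(T)})$. Order the members of $\mathcal C$. Suppose that $T$ has $j_T$ vertices and $i_T$ edges not seen earlier. Then
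\[
n^{v(U)/2}\theta^{|U|/2}\prod_{T\in\mathcal C}\kappa_{v(T)}=\prod_{T\in\mathcal C}\kappa_{v(T)}\,n^{j_T/2}\,\theta^{i_T/2}.
\]
If $j_T=v(T)$, then $i_T=|T|$, and the factor for $T$ is $O(\sqrt{\Lambda_T})=O(1)$. If $j_T<v(T)$, we use $\theta^{i_T/2}\le\theta^{|T|/2}+1$ to bound the factor by
\[
O\big(\sqrt{\Lambda_T/n}+mn^{-(v(T)+1)/2}\big)=o(1),
\]
since $v(T)\ge3$ and $m=o(n^2)$. This proves the first claim. If $U$ is connected, every cover other than $\{U\}$ has two members that share a vertex, so it has a factor $o(1)$. The cover $\{U\}$ contributes $(1+o(1))\tau\lambda^G(U)$ to $\mu^G_\tau(U)$. This proves the second claim.
\end{proof}

Write $[x]_K=\max\{-K,\min\{x,K\}\}$. The next lemma identifies $\Pb_0$. In particular, it shows that the host graph carries asymptotically no information beyond $A$.

\begin{lemma}\label{lem-tilt}
There is a sequence $K_n\to\infty$ such that $z_n=\E_\Qb\exp([W]_{K_n})=\ee^{\Lambda/2}+o(1)$ and $\TV(\Pb_0,\Qb^*)\to0$, where
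\[
\frac{\mathrm d\Qb^*}{\mathrm d\bQ}(G,A)=\ell(A):=z_n^{-1}\exp\big([W(A)]_{K_n}\big).
\]
\end{lemma}

\begin{proof}
\emph{The entropy.} Apply \eqref{eq-entropy} conditionally on $G$, use \eqref{eq-theta}, and average over $G$. The probability $\pi^{|S|}$ that $S\subset G$ cancels the powers of $\pi$, which leaves
\[
\KL(\Pb_0\|\bQ)\le(1+o(1))\sum_{F\text{ light}}\int_0^1 n_F\kappa_{v(F)}\theta^{|F|}\max_{G,\ S\subset G,\ S\cong F}|\mu^G_\tau(S)|\,\mathrm d\tau .
\]
By Lemma~\ref{lem-cover}, the integrand is at most $\tau\Lambda_F+o(1)$ for $F\in\Fg$. For the other light graphs it is $O(\sqrt{\Lambda_F})=o(1)$. Therefore
\begin{equation}\label{eq-KL}
\KL(\Pb_0\|\bQ)\le\Lambda/2+o(1).
\end{equation}

\emph{Centering on the host.} Let $\hat\chi_e=(A_e-\hat rG_e)/\sigma$, and define $\hat\chi_S,\hat Z_F,\hat W$ by using $\hat\chi_e$ in place of $\chi_e$. Under $\bQ$ the pairs $(\chi_e,\hat\chi_e)$ are independent and centered, and
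\[
\E\hat\chi_e^2=\E\hat\chi_e\chi_e=\pi\hat r(1-\hat r)/\sigma^2\to1 .
\]
So $\hat W-W\to0$ in $L^2(\bQ)$. Any event $\mathcal A$ satisfies $\Pb_0(\mathcal A)\log(1/\bQ(\mathcal A))\le\KL(\Pb_0\|\bQ)+\log2$. By \eqref{eq-KL}, it follows that $\hat W-W\to0$ in $\Pb_0$-probability as well.

\emph{The mean of $\hat W$.} For every set $U$ of pairs, \eqref{eq-moment} gives
\begin{equation}\label{eq-cond}
\E_{\Pb_0}[\hat\chi_U\mid G]=\one_{\{U\subset G\}}\,\pi^{-|U|}\theta^{|U|/2}\mu^G_1(U).
\end{equation}
Let $S$ be a copy of $F\in\Fg$. Given $S\subset G$, each $\Psi$ containing the vertices of $S$ is light with probability $1-o(1)$, because either $k=D$ or $\pi\to0$. Thus $\E[\lambda^G(S)\mid S\subset G]\sim\kappa_{v(F)}$. Lemma~\ref{lem-cover} and \eqref{eq-cond} give $\E_{\Pb_0}\hat Z_F=\sqrt{\Lambda_F}+o(1)$, and hence
\begin{equation}\label{eq-mean}
\E_{\Pb_0}\hat W=\Lambda+o(1).
\end{equation}

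\emph{The second moment of $\hat W$.} We have
\[
\hat\chi_e^2=\frac{\hat r(1-\hat r)}{\sigma^2}\,G_e+\frac{1-2\hat r}{\sigma}\,\hat\chi_e ,
\]
and the two coefficients are at most $1/\pi$ and $1/\sigma$ in absolute value. Let $S,S'$ be copies of $F\in\Fg$ with $i$ common vertices. For $J\subset S\cap S'$ put $U_J=(S\triangle S')\cup J$. Expand the squares in $\hat\chi_S\hat\chi_{S'}$ and use \eqref{eq-cond}. The probability that $S\cup S'\subset G$ again cancels the powers of $\pi$. By Lemma~\ref{lem-cover},
\[
|\E_{\Pb_0}\hat\chi_S\hat\chi_{S'}|\lesssim\sum_{J\subset S\cap S'}\sigma^{-|J|}n^{-v(U_J)/2}\le n^{i-v(F)}\sum_{J\subset S\cap S'}\psi(J)^{-1/2}\lesssim n^{i-v(F)} .
\]
Here we used $v(U_J)\ge2(v(F)-i)+v(J)$ and Lemma~\ref{lem-basic}(iii). There are $O(n^{2v(F)-i})$ such pairs $(S,S')$. Hence $\E_{\Pb_0}\hat Z_F^2=O(1)$, and so $\E_{\Pb_0}\hat W^2\le C$ for a constant $C$.

\emph{Conclusion.} Fix $K$. Since $[x]_K\ge x-x^2/K$, we get from \eqref{eq-mean} that
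\[
\E_{\Pb_0}[W]_K=\E_{\Pb_0}[\hat W]_K+o(1)\ge\Lambda-C/K-o(1).
\]
Let $\Qb^{(K)}$ have density proportional to $\exp([W]_K)$ with respect to $\bQ$. Then
\begin{align*}
\KL(\Pb_0\|\Qb^{(K)})&=\KL(\Pb_0\|\bQ)-\E_{\Pb_0}[W]_K+\log\E_\Qb\exp([W]_K)\\
&\le\log\E_\Qb\exp([W]_K)-\Lambda/2+C/K+o(1).
\end{align*}
By Proposition~\ref{prop-null}, $W$ converges under $\Qb$ to $\mathcal N(0,\lim\Lambda)$. So $\log\E_\Qb\exp([W]_K)-\Lambda/2$ tends to zero when first $n\to\infty$ and then $K\to\infty$. Let $K_n\to\infty$ slowly enough and apply Pinsker's inequality.
\end{proof}

It remains to restore the heavy hyperedges.

\begin{lemma}\label{lem-heavy}
We have $\mathrm d\bP/\mathrm d\bQ\ge L^*-o_{\bQ}(1)$ and $\Pb(\mathcal E)\le\prod_{F\in\Fs}\ee^{-a_F}+o(1)$.
\end{lemma}

\begin{proof}
Generate $\Hc$ by giving each $\Psi$ a Poisson clock of rate $t$ and including $\Psi$ if it rings by time $1$. Condition on a good $G$. The sets $\Psi$ with $B_\Psi=\{e\}$ have total rate $\kappa-\lambda^G_e-\gamma_e$, and they affect no other edge. Average over them. An edge $e\in G$ lying in no light or heavy hyperedge is then kept, independently of the others, with probability
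\[
q'_e=\hat p-(\hat p-\hat q)\exp(-\kappa+\lambda^G_e+\gamma_e)=\hat p-\hat\epsilon\exp(\lambda^G_e+\gamma_e).
\]
If $k=D$, there are no heavy sets and no marginal graphs. Then $\bP$ and $\Pb_0$ agree for good $G$, and the claim follows from Lemma~\ref{lem-tilt}.

Suppose $k<D$, so that $\pi=p\to0$ and $\hat p=1$. Given a good $G$, the graph $A$ is the union of three independent parts. The first contains each $e\in G$ independently with probability $q'_e$. The other two are the unions of the sets $B_\Psi$ over the light and the heavy hyperedges. We make three changes, each of which costs $o(1)$ in total variation.

First, replace $q'_e$ by $q_e$. By Lemma~\ref{lem-host}, the conditional relative entropy of this change is at most
\[
\sum_{e\in G}\frac{(q_e-q'_e)^2}{q_e(1-q_e)}=o(1)\sum_{e\in G}\gamma_e,
\]
and $\E\sum_e\gamma_e=O(mp^{k+1})=O(1)$.

Second, replace the heavy part by the union of a random family $\mathcal R$. This family contains each copy $B\subset G$ of a marginal graph independently with probability $1-\exp(-\kappa_{v(B)})$. Both families arise from Poisson processes on the subsets of $G$. Their rates differ in total by $O(t\,\#\{\Psi:|B_\Psi|\ge k+2\})$, which has mean $O(mp^{k+2})=o(1)$.

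Third, $G$ and the union of the first two parts now follow $\Pb_0$ on the event that $G$ is good. Replace this law by $\Qb^*$, using Lemma~\ref{lem-tilt}.

We conclude that $\TV(\bP,\Pb')\to0$, where under $\Pb'$ we draw $(G,A^*)$ from $\Qb^*$, draw $\mathcal R$ given $G$, and let $A$ be the union of $A^*$ and the members of $\mathcal R$. It suffices to prove both claims for $\Pb'$.

For marginal $F$, the total rate of its copies is $a_F(G)=\kappa_{v(F)}N_F(G)$. When $G$ is drawn from $\mathbf G(n,p)$, this has mean $(1+o(1))a_F=O(1)$. Each copy shares an edge with $O(n^{v(F)-2})$ copies, so the variance is $O(a_F\kappa_{v(F)}n^{v(F)-2})=O(\kappa)$. Thus $a_F(G)-a_F\to0$ in probability under $\bQ$, and also under $\Pb'$. The event $\mathcal E$ requires that $\mathcal R$ contain no copy of a member of $\Fs$. This proves the second claim.

For the first claim, fix $(G,A)$ and a disjoint $\mathbf j$-tuple in $A$ with union $B$. One way to produce $A$ is to let $\mathcal R$ consist of exactly these copies and to have $A^*=A\setminus B$. Note that $\bQ(G,A\setminus B)=(\epsilon/r)^{|B|}\,\bQ(G,A)$, since $(1-\hat r)/\hat r=\epsilon/r$. Using $\ee^x-1\ge x$, we get for every fixed integer $K$
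\[
\frac{\mathrm d\Pb'}{\mathrm d\bQ}(G,A)\ge\exp\Big(-\sum_{F\in\Fp\cup\Fs}a_F(G)\Big)\sum_{\mathbf j:\ \text{all }j_F\le K}\ \prod_{F\in\Fp}\frac{\big(\kappa_{v(F)}(\epsilon/r)^{k+1}\big)^{j_F}}{j_F!}\sum_{\substack{\text{disjoint}\\ \mathbf j\text{-tuples in }A}}\ell(A\setminus B).
\]
Here $\kappa_{v(F)}(\epsilon/r)^{k+1}\sim a_F/b_F$, so the product over $F$ is $O(1/b^{\mathbf j})$.

By Lemma~\ref{lem-stable}, there is $\eta_n\to0$ such that the expected number of disjoint tuples with $|W(A\setminus B)-W(A)|>\eta_n$ is $o(b^{\mathbf j})$. Every other disjoint tuple has $\ell(A\setminus B)\ge\ee^{-\eta_n}\ell(A)$. By Lemma~\ref{lem-tuples}, the number of these other tuples is $\prod_F(N_F)_{j_F}-b^{\mathbf j}o_\Qb(1)$. The variables $\ell(A)$ and $N_Fa_F/b_F$ have bounded means under $\Qb$, so they are tight. Therefore
\[
\frac{\mathrm d\Pb'}{\mathrm d\bQ}\ge\ell(A)\prod_{F\in\Fp\cup\Fs}\ee^{-a_F}\prod_{F\in\Fp}\ \sum_{j=0}^K\binom{N_F}{j}\Big(\frac{a_F}{b_F}\Big)^j-o_{\bQ}(1).
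\]
The omitted part of each binomial sum is at most $\sum_{j>K}(N_Fa_F/b_F)^j/j!$. By tightness, it tends to zero in probability as $K\to\infty$, uniformly in $n$. Since $\ell=\ee^{W-\Lambda/2}+o_\Qb(1)$, the first claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-LR}]
By Proposition~\ref{prop-null}, $L^*$ converges in distribution under $\Qb$ to a variable $L_\infty$ with mean $c=\lim\prod_{F\in\Fs}\ee^{-a_F}$. Indeed, the other factors in \eqref{eq-Lstar} have independent limits of mean one. A factor with $F\in\Fp$ and $b_F\to\infty$ tends to $1$, because $a_F=O(1)$.

Fix $K$. We have $L=\E_{\bQ}[\mathrm d\bP/\mathrm d\bQ\mid A]$, and $L^*$ depends only on $A$. Lemma~\ref{lem-heavy}, Jensen's inequality and $\Qb(\mathcal E)\to1$ give $\E_\Qb(L^*\wedge K-L\one_{\mathcal E})_+\to0$. The same lemma gives $\E_\Qb[L\one_{\mathcal E}]=\Pb(\mathcal E)\le c+o(1)$. Consequently
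\[
\limsup_n\E_\Qb\big|L\one_{\mathcal E}-L^*\wedge K\big|\le c-\E[L_\infty\wedge K].
\]
The right side tends to zero as $K\to\infty$, which proves both assertions.
\end{proof}

\section{Proof of Items (1) and (2) of Theorem~\ref{thm-main}}\label{sec-main}

Let $\mathsf T$ be the total variation distance on the right of \eqref{eq-main}. The Hellinger affinity of those two product laws is
\[
\mathsf A=\exp\Big(-\frac{h^2}{8}-\frac12\sum_{F\in\Fc}\big(\sqrt{a_F+b_F}-\sqrt{b_F}\big)^2\Big),
\]
and the sum lies between $\Gamma/4$ and $\Gamma$. Since $1-\mathsf A\le\mathsf T\le\sqrt{1-\mathsf A^2}$, we have
\begin{equation}\label{eq-hellinger}
1-\ee^{-(h^2+\Gamma)/8}\le\mathsf T\le\sqrt{1-\ee^{-(h^2+\Gamma)}} .
\end{equation}
So the two criteria in Item~(1) follow from \eqref{eq-main}.

We use tests of the following form. With some probability, possibly zero, each pair is independently redrawn from $\Ber(r)$. The test then decides using at most $|\Fc|+2$ linear inequalities in $Z_{K_2}$ and the counts $Z_F,N_F$ with $F\in\Fc$. Any such test takes $O(n^d)$ operations. We show that $1-\TV(\Pb,\Qb_u)$ and the infimum of the total error over these tests both equal $1-\mathsf T+o(1)$. It suffices to do this along a further subsequence of any given subsequence, so we need only consider three cases.

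\medskip\noindent\emph{Case 1: $|h|\to\infty$.} Under $\Pb$, two distinct pairs spanning $v$ vertices have covariance $\epsilon^2(\ee^{\kappa_v}-1)$ if $v\le d$, and zero otherwise. The number of edges thus has variance $O(n^2\sigma^2+m\epsilon^2)$. This is $O(n^2\sigma^2)$, because $\kappa\epsilon\lesssim r$ and $\epsilon\le1-r$. Under $\Qb_u$ its variance is at most $\binom n2(\sigma^2+|u-r|)$. The two means differ by $g=\binom n2|u-r|=|h|\sigma\binom n2^{1/2}\to\infty$, and both variances are $O(g^2/h^2+g)=o(g^2)$. So the edge count has vanishing error, and $\mathsf T\to1$ by \eqref{eq-hellinger}.

\medskip\noindent\emph{Case 2: $h\to h_0\in\mathbb R$ and the sequence is regular.} With $N=\binom n2$, we have
\[
L_u:=\frac{\mathrm d\Qb_u}{\mathrm d\Qb}=\prod_e\Big(1+\frac{h\chi_e}{\sqrt N}\Big),\qquad \E_\Qb L_u^2=(1+h^2/N)^N\le\ee^{h^2}.
\]
Since $N\sigma^2\to\infty$, we have $\max_e|\chi_e|/\sqrt N\to0$ and $N^{-1}\sum_e\chi_e^2=1+o_\Qb(1)$. Taylor expansion gives $\log L_u=hZ_{K_2}-h^2/2+o_\Qb(1)$. Propositions~\ref{prop-null} and \ref{prop-LR}, with the uniform integrability of $L_u$, yield
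\begin{equation}\label{eq-limit}
1-\TV(\Pb,\Qb_u)=\E_\Qb[L\wedge L_u]\longrightarrow\E\big[L_\infty\wedge\ee^{h_0\xi-h_0^2/2}\big],
\end{equation}
where $\xi$ is a standard normal variable independent of $L_\infty$.

On the other hand, let the $Y_F$ be independent $\Poi(b_F)$ variables, independent of $\xi$. Then
\[
1-\mathsf T=\E\Big[\Big(\prod_{F\in\Fc}\ee^{-a_F}(1+a_F/b_F)^{Y_F}\Big)\wedge\ee^{h\xi-h^2/2}\Big].
\]
For $F\in\Fg$ we have $b_F\asymp a_F^2\to\infty$. The logarithm of its factor is then $\sqrt{\Lambda_F}\,(Y_F-b_F)/\sqrt{b_F}-\Lambda_F/2$, up to an error tending to zero in probability, and $(Y_F-b_F)/\sqrt{b_F}$ is asymptotically standard normal. A marginal graph gives a factor with the same limit as its factor in \eqref{eq-Lstar}. Every other $F$ has $\Lambda_F\to0$ or $a_F\to0$. The Hellinger distance between $\Poi(a_F+b_F)$ and $\Poi(b_F)$ then vanishes, so its factor tends to $1$. Hence the product converges in distribution to $L_\infty$, and $1-\mathsf T$ has the limit in \eqref{eq-limit}.

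Consider the test that outputs $\Qb_u$ on the event $\mathcal A=\mathcal E\cap\{\log L^*\le hZ_{K_2}-h^2/2\}$, and $\Pb$ otherwise. It has the required form, and its total error is $\E_\Qb[L\one_{\mathcal A}+L_u\one_{\mathcal A^c}]$. By Proposition~\ref{prop-LR}, the integrand is uniformly integrable and equals $L\wedge L_u+o_\Qb(1)$. So the error also has the limit in \eqref{eq-limit}.

\medskip\noindent\emph{Case 3: $h$ is bounded and $\Gamma\to\infty$.} Redraw each pair from $\Ber(r)$ with probability $1-\zeta$. This preserves $\Qb$. It maps $\Pb$ to the same model with $p$ and $q$ replaced by $r+\zeta(p-r)$ and $r+\zeta(q-r)$. The quantities $m,r,b_F$ do not change, while $a_F$ becomes $\zeta^{|F|}a_F$.

Fix $K>0$. By continuity, for large $n$ we can choose $\zeta$ so that the new value of $\Gamma$ is $K$. Case~2 with $u=r$, together with \eqref{eq-hellinger}, gives a test between $\Pb$ and $\Qb$ with total error at most $\ee^{-K/8}+o(1)$. Letting $K\to\infty$ slowly makes the error vanish. Since $\E_\Qb L_u^2=O(1)$, the Cauchy--Schwarz inequality shows that the same test has vanishing error against $\Qb_u$. Also $\mathsf T\to1$ by \eqref{eq-hellinger}. This proves Item~(1).

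\medskip
For Item~(2), the scaling \eqref{eq-scaling} gives $\epsilon\sim p$ and $\sigma^2\sim r\asymp q+p\kappa=n^{-1+\bar\beta+o(1)}$. By \eqref{eq-Lambda},
\[
a_F=n^{1+\delta-|F|(1-\alpha)+o(1)},\qquad \Lambda_F=n^{2+2\delta-v(F)+|F|(2\alpha-1-\bar\beta)+o(1)}.
\]
We have $a_F^2/(a_F+b_F)\asymp\min\{a_F,\Lambda_F\}$, and $v_j$ is the least number of vertices of a member of $\Fc$ with $j$ edges. Therefore $\Gamma=n^{\Delta+o(1)}$, and Item~(1) applies.

If $\alpha=1$, the first entry of each minimum in $\Delta$ is positive, and $\bar\beta=\max\{\beta,\delta\}<1$. So $\Delta$ has the sign of
\[
\max_{3\le v\le d}\Big\{2+2\delta-v+\tbinom v2(1-\bar\beta)\Big\}.
\]
The expression in braces is convex in $v$, so the maximum is attained at $v=3$ or $v=d$. Its sign is therefore that of $\beta_{\rm det}-\bar\beta$. Since $\delta<(2+2\delta)/3\le\beta_{\rm det}$, this is the sign of $\beta_{\rm det}-\beta$. \qed

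\section{Proof of Proposition~\ref{prop-rec}}\label{sec-rec}

By symmetry it suffices to consider $\Psi=[d]$. In this section $\Pb$ denotes the joint law of $(\Hc,A)$. Let $\Hc_1$ consist of the hyperedges other than $\Psi$ that meet $\Psi$ in at least two vertices. Let $\Hc_0$ consist of those that meet it in at most one.

We first prove Item~(1), extending the union bound used for cliques in \cite{BGP24,GLX25}. The probability that the members of $\Hc_1$ intersect $\Psi$ in exactly the sets of a family $\mathcal V$ is at most $\prod_{V\in\mathcal V}sn^{d-|V|}$. On this event, if $\Psi\notin\Hc$, the conditional probability that $A[\Psi]=F$ is at most $q^{c(\mathcal V,F)}$. Since $sn^{d-|V|}=n^{1+\delta-|V|+o(1)}$, summing over $\mathcal V$ gives
\[
\Pb(\Psi\notin\Hc,\ A[\Psi]=F)\le n^{-\omega(F)+o(1)}.
\]
This is $o(s)$ when $\omega(F)>d-1-\delta$, so $\widehat\Hc_\omega$ has $o(m)$ false hyperedges on average. Given $\Psi\in\Hc$, the graph $A[\Psi]$ is distributed as $\mathbf G(d,p)$. A true hyperedge is therefore missed with probability $\Pr(\omega(\mathbf F)\le d-1-\delta)+o(1)$. This proves Item~(1).

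For Item~(2), let $A'$ be the graph $A$ with the pairs inside $\Psi$ removed, and let $\nu$ be its law. The optimal estimator decides each hyperedge by its posterior probability. Its error divided by $m$ is
\begin{equation}\label{eq-bayes}
\frac1s\sum_{F,x}\min\big\{\Pb(\Psi\in\Hc,A[\Psi]=F,A'=x),\ \Pb(\Psi\notin\Hc,A[\Psi]=F,A'=x)\big\}.
\end{equation}
The graph $A'$ is independent of the event $\Psi\in\Hc$. Given that event, $A[\Psi]$ is independent of $A'$. So the first probability in the minimum is $s\,p^{|F|}(1-p)^{D-|F|}\nu(x)$.

Let $\nu_0$ be the law of $A'$ given $\Hc_1=\emptyset$. Since $\Pb(\Hc_1\ne\emptyset)=O(\kappa)$, we have $\TV(\nu,\nu_0)\to0$. Call $x$ \emph{sparse} if it has at most $\sqrt r\,n^2$ edges and every vertex of $\Psi$ has degree at most $\sqrt r\,n$ in $x$. As $r\to0$, Markov's inequality shows that $A'$ is sparse with probability $1-o(1)$.

Fix a sparse $x$, a graph $F$ with $\omega(F)<d-1-\delta$, and a family $\mathcal V$ attaining the minimum in \eqref{eq-omega}. For each $V\in\mathcal V$, choose a $d$-set $\Psi_V$ that meets $\Psi$ exactly in $V$ and contains no edge of $x$. By sparseness, the last condition excludes only an $O(\sqrt r)$ fraction of the candidates. There are therefore $\gtrsim\prod_{V\in\mathcal V}n^{d-|V|}$ choices. For each of them, the event $\Hc_1=\{\Psi_V:V\in\mathcal V\}$, $\Psi\notin\Hc$ has probability $(1-o(1))s^{|\mathcal V|}$, and these events are disjoint.

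Condition on one such event and on $\Hc_0$. The graphs $A[\Psi]$ and $A'$ are then independent. Since $p\to p_0\in(0,1)$ and $q\to0$, the probability that $A[\Psi]=F$ is $\gtrsim q^{c(\mathcal V,F)}$. The sets $\Psi_V$ contain at most $D|\mathcal V|$ pairs, none of which is an edge of $x$. Hence the probability that $A'=x$ is at least $(1-p)^{D|\mathcal V|}$ times its value given $\Hc_0$ and $\Hc_1=\emptyset$. Averaging over $\Hc_0$ and summing over the choices, we obtain
\[
\Pb(\Psi\notin\Hc,A[\Psi]=F,A'=x)\ge n^{-\omega(F)-o(1)}\nu_0(x)\ge s\,\nu_0(x)
\]
for large $n$, uniformly over sparse $x$. It follows that \eqref{eq-bayes} is at least
\[
\sum_{F:\ \omega(F)<d-1-\delta}p^{|F|}(1-p)^{D-|F|}\sum_{x\text{ sparse}}\min\{\nu(x),\nu_0(x)\}=\Pr\big(\omega(\mathbf F)<d-1-\delta\big)-o(1).
\]
This proves Item~(2). \qed

\end{document}
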